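# Limits of Lyapunov-based rate estimates for primal-dual gradient flow dynamics with separable regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far Lyapunov-based rate estimates for the primal-dual gradient flow of the proximal augmented Lagrangian can be improved. The smooth term is $m_f$-strongly convex with an $L_f$-Lipschitz gradient, the regularizer is convex and separable, and the constraint matrix has full row rank with singular values in $[\sigma,\kappa\sigma]$. For every value of the augmented Lagrangian parameter $\mu$, we determine the best worst-case rate certified by a Lyapunov function that does not depend on the objective, up to a factor $O(\log^{7/4}(\mathrm e\kappa))$. In the range of $\mu$ covered by the estimate of Ding and Jovanović, this rate is $\min(\sigma^2/L_f,\,m_f/\kappa)$ up to that factor, whereas their estimate is at most $2m_f/\kappa^2$. An explicit non-Euclidean norm attains the improved rate, and quadratic functions cannot do so for large $\mu$. The limit comes from a quadratic program whose inequality constraints are switched periodically. It applies to all such Lyapunov functions, smooth or not, and to contraction rates for time-varying problems.

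## I. Introduction

Primal-dual gradient flows go back to Arrow, Hurwicz, and Uzawa [1]. They are often run in feedback while the problem data change. For this reason it is useful to have a single Lyapunov function that works for a whole class of problems, since it also bounds the rate at which a time-varying flow forgets its initial condition.

For inequality constraints, asymptotic stability of the projected flow was established in [2], [3]. The proximal augmented Lagrangian of [4] removes the projection, and integral quadratic constraints (IQCs) then give global exponential stability. Qu and Li [5] obtained a quadratic Lyapunov function for affine constraints. Ding and Jovanović [6] constructed one for general convex regularizers and derived a less conservative rate. Later work includes contraction in weighted Euclidean norms for every $\mu$ [7], common Lyapunov matrices for active and inactive constraints [8], multi-block problems [9], and tight rates for equality constraints [10].

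The estimate in [6] deteriorates with the square of the condition number $\kappa$ of the constraint matrix, and it vanishes as $\mu\to\infty$. We ask how much of this loss can be removed by a Lyapunov function which, like the one in [6], is independent of the objective. We consider separable regularizers, a class that contains every example in [6].

The dependence on large $\mu$ can be removed entirely, although not with quadratic functions. The factor $\kappa^{-2}$ can be improved to $\kappa^{-1}$. Our main contribution is an example showing that, apart from a logarithmic factor, no further improvement is possible. As a by-product, we show that the projected flow is globally exponentially stable under our assumptions, contrary to a conjecture in [5, Remark 2].

It is classical that switched systems may require non-quadratic Lyapunov functions [11]. Adding a cross term to the energy is also standard, both in [5]–[7] and in hypocoercivity [12]. The new ingredients are a cross term that is insensitive to the deactivation of a constraint, and a switching pattern that links many frequencies with almost no dissipation.

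Section II formulates the problem. Section III contains the main result, the Lyapunov functions, and the limits. Section IV compares the rates with [6], and Section V concludes. The example is constructed in the Appendix.

## II. Problem formulation and background

Consider
$$
\text{minimize } f(x)+g(z)\quad\text{subject to } Tx-z=0, \tag{1}
$$
where $T\in\mathbb R^{m\times n}$. Fix $L_f\ge m_f>0$, $\sigma>0$, $\kappa\ge1$, and $\mu>0$.

**Assumption 1.** The function $f$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. The regularizer is $g(z)=\sum_i g_i(z_i)$, with each $g_i$ proper, closed, and convex.

**Assumption 2.** $\sigma^2I\preceq TT^T\preceq\kappa^2\sigma^2I$.

### A. Primal-dual gradient flow dynamics

Let $M_{\mu g}$ be the Moreau envelope of $g$. The proximal augmented Lagrangian is $f(x)+M_{\mu g}(Tx+\mu y)-\frac\mu2\|y\|^2$, and its primal-dual flow in $w=(x,y)$ is
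$$
\dot x=-\nabla f(x)-T^T\nabla M_{\mu g}(Tx+\mu y),\qquad
\dot y=\mu\big(\nabla M_{\mu g}(Tx+\mu y)-y\big). \tag{2}
$$
Its equilibrium $\bar w$ is the unique primal-dual solution of (1).

### B. Examples

Equality constraints, inequality constraints, and the $\ell_1$ norm are all separable. Our upper bounds use only the quadratic programs
$$
\text{minimize } \tfrac h2\|x\|^2\quad\text{subject to } Tx\le b,\qquad h\in\{m_f,L_f\}. \tag{3}
$$
For these, $\nabla M_{\mu g}(\cdot)=\max(0,\,\cdot-b)/\mu$ componentwise.

### C. Certifiable rates

A function $V$ *certifies the rate $\rho$ for $T$* if:

1. $c_1\|w\|^2\le V(w)\le c_2\|w\|^2$ for some $c_1,c_2>0$;
2. $\mathrm e^{2\rho t}V(w(t)-\bar w)$ is nonincreasing along (2) for all $f$ and $g$ that satisfy Assumption 1.

The function $V$ may depend on $T,m_f,L_f,\mu$, and it need not be smooth or convex. The Lyapunov function in [6] is of this kind.

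Let $\rho^\star$ be the supremum of those $\rho$ that can be certified for every $T$ satisfying Assumption 2, in every dimension. Define $\rho^\star_{\rm q}$ in the same way, with $V$ restricted to quadratic forms.

## III. The best rate certified by a Lyapunov function

Set
$$
R_1=\min\Big\{m_f,\ \mu,\ \frac{\sigma^2}{L_f},\ \sigma\sqrt{\frac{m_f}{\mu}}\Big\},\qquad
R_2=\min\Big\{\mu,\ \frac{\sigma^2}{L_f},\ \frac{m_f}{\kappa}\Big\},
$$
$$
\bar R_2=\min\Big\{m_f,\ \mu,\ \frac{\sigma^2}{L_f},\ \frac{m_f}{\kappa}\log^{7/4}(\mathrm e\kappa)\Big\}.
$$

**Theorem 1.** There is an absolute constant $C$ such that, for all values of the five parameters,
$$
\tfrac1{14}\max(R_1,R_2)\le\rho^\star\le C\max(R_1,\bar R_2),
\qquad
\tfrac1{14}R_1\le\rho^\star_{\rm q}\le2R_1 .
$$

The lower bounds follow from Theorem 2. The upper bounds are Proposition 4 and Theorem 6.

### A. A system-theoretic viewpoint

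In this subsection and the next, $w=(x,y)$ denotes the difference of two solutions of (2). Let $u$ and $p$ be the corresponding differences of $\nabla f$ and $\nabla M_{\mu g}$, and let $a=Tx$. Each $M_{\mu g_i}'$ is nondecreasing and $1/\mu$-Lipschitz. Hence there is a diagonal matrix $D(t)$ with entries $d_i\in[0,1]$ such that
$$
p=D(y+a/\mu),\qquad \dot x=-u-T^Tp,\qquad \dot y=v:=\mu(p-y)=Da-\mu(I-D)y. \tag{4}
$$
Direct substitution gives
$$
\frac{d}{dt}\,\tfrac12\|w\|^2=-F-G,\qquad F:=x^Tu,\qquad G:=\tfrac1\mu a^TDa+\mu\,y^T(I-D)y. \tag{5}
$$
By Assumption 1 and convexity of the square,
$$
m_f\|x\|^2\le F,\qquad \|u\|^2\le L_fF,\qquad \|v\|^2\le\mu G. \tag{6}
$$

### B. Lyapunov-based analysis

Let $S=\sigma(TT^T)^{-1}T$ and $\xi=Sx$. Then $\|S\|\le1$ and $ST^T=\sigma I$. For $k=1,2$, define
$$
V_k(w)=\tfrac12\|w\|^2+\frac{R_k}{6\sigma}\sum_{i=1}^m\psi_k(\xi_i,y_i),\qquad
\psi_1(\xi,y)=\xi y,\qquad \psi_2(\xi,y)=\frac{\xi y^3}{\xi^2+y^2},
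$$
with $\psi_2(0,0)=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $k\in\{1,2\}$. Then $\sqrt{V_k}$ is a norm, $\frac5{12}\|w\|^2\le V_k\le\frac7{12}\|w\|^2$, and
$$
\dot V_k\le-\tfrac17R_kV_k
$$
along the difference of any two solutions of (2). This remains true if $f$ and $g$ depend on time and satisfy Assumption 1 at each instant.

*Proof.* Write $R=R_k$ and $\Psi=\sum_i\psi_k(\xi_i,y_i)$. Since $R\le m_f$ and $R\le\sigma^2/m_f$, we have $R\le\sigma$. Together with $|\Psi|\le\frac12\|w\|^2$, this gives the bounds on $V_k$.

The function $\psi_2$ is continuously differentiable. In polar coordinates it equals $\varrho^2\omega(\vartheta)$, with $\omega=\frac14\sin2\vartheta-\frac18\sin4\vartheta$. Away from the origin, its Hessian in the polar frame has diagonal entries $2\omega$ and $2\omega+\omega''$ and off-diagonal entry $\omega'$. Its norm is therefore at most $13/4$. The Hessian of $\psi_1$ has norm one. Thus $V_k$ is convex. It is also even and homogeneous of degree two, so $\sqrt{V_k}$ is a norm.

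By (5), the decay estimate follows from
$$
\dot\Psi\le-\frac\sigma2\|w\|^2+\frac{6\sigma}{R}(F+G), \tag{7}
$$
because (7) gives $\dot V_k\le-\frac R{12}\|w\|^2$. To prove (7), write $\dot\xi=-\sigma y-r$ with $r=Su+\sigma v/\mu$. By (6),
$$
\|r\|\|y\|\le\frac\sigma2\|y\|^2+\frac{L_f}{\sigma}F+\frac\sigma\mu G\le\frac\sigma2\|y\|^2+\frac\sigma R(F+G). \tag{8}
$$

For $k=1$, we have $\dot\Psi\le-\sigma\|y\|^2+\|r\|\|y\|+\|x\|\|v\|$. By (6), $\|x\|\|v\|\le\frac{\sigma}{2R}(F+G)$ and $\|x\|^2\le F/R$. These bounds and (8) yield (7).

For $k=2$, put $q=\xi^2/(\xi^2+y^2)$ for scalar arguments. Then $\partial_\xi\psi_2=y(1-q)(1-2q)$ and $\partial_y\psi_2=\xi(1-q)(1+2q)$. Consequently,
$$
|\partial_\xi\psi_2|\le|y|,\qquad y\,\partial_\xi\psi_2\ge y^2-3\xi^2,\qquad |\partial_y\psi_2|\le\min\big(\tfrac98|\xi|,\tfrac32|y|\big). \tag{9}
$$
We apply the bound $\frac98|\xi|$ to the term $Da$ of $v$, and the bound $\frac32|y|$ to the term $\mu(I-D)y$. This gives
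$$
\dot\Psi\le-\sigma\|y\|^2+3\sigma\|x\|^2+\|r\|\|y\|+\tfrac98\kappa\sigma\|x\|^2+\tfrac32G .
$$
Now use (8), $\kappa\|x\|^2\le F/R$, and $1\le\sigma/R$. Since $1+\frac72+\frac98<6$, inequality (7) follows. ∎

**Remark (projected dynamics).** For the constraints $Tx\le b$, the projected flow is
$$
\dot x=-\nabla f(x)-T^Ty,\qquad \dot y\in Tx-b-N(y),
$$
where $N$ is the normal cone of the nonnegative orthant. Differences of solutions satisfy $p=y$ and $\dot y=a-z$ with $z_iy_i\ge0$. The proof for $k=2$ applies with $G=y^Tz$, $r=Su$, and $R_2=\min(\sigma^2/L_f,m_f/\kappa)$, because $|z_i\,\partial_y\psi_2|\le\frac32z_iy_i$. Under Assumptions 1 and 2, the projected flow is thus globally exponentially stable with rate $R_2/14$.

### C. Limits of the Lyapunov-based approach

For a diagonal matrix $D$ with entries in $\{0,1\}$, let
$$
A_D=\begin{bmatrix}-hI-\frac1\mu T^TDT&-T^TD\\ DT&-\mu(I-D)\end{bmatrix}.
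$$
A *switching signal* is a periodic, piecewise constant $D(t)$ of this form. If its period is $t_0$, its *decay exponent* is $-t_0^{-1}$ times the logarithm of the spectral radius of the monodromy matrix of $\dot w=A_{D(t)}w$.

**Lemma 3.** Let a switching signal have decay exponent $\lambda$.

1. No function certifies a rate larger than $\lambda$ for $T$.
2. For some periodic, piecewise continuous $b(t)$, the flow (2) for problem (3) has two solutions with $\limsup_{t\to\infty}\mathrm e^{\lambda t}\|w(t)-w'(t)\|>0$.

*Proof.* Let $d(t)$ be the diagonal of $D(t)$. Let $\bar w(t)$ be the periodic solution of $\dot{\bar x}=-h\bar x-T^Td$, $\dot{\bar y}=\mu(d-\bar y)$, and set
$$
b=T\bar x+\mu\bar y-\mu(2d-\mathbf 1).
$$
At the point $\bar w+w$, the gradient of the Moreau envelope is
$$
\max(0,\ 2d-\mathbf 1+y+Tx/\mu)=d+D(y+Tx/\mu),
$$
provided that $w$ lies in a small ball whose radius depends only on $T$ and $\mu$. Thus $\bar w$ solves (2), and deviations in this ball obey $\dot w=A_{D(t)}w$. The ball is invariant by (5). This proves the second claim.

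For constant $D$, the same construction gives a time-invariant problem whose dynamics near the equilibrium are $\dot w=A_Dw$. If $V$ certifies $\rho$, then $\mathrm e^{2\rho t}V(w(t))$ is nonincreasing between consecutive switches for every small solution of the switched system. Hence $\rho\le\lambda$. ∎

Two scalar systems with $T=\sigma$ account for the elementary terms in Theorem 1. For $D=0$ and $h=m_f$, the decay exponent is $\min(m_f,\mu)$. For $D=1$ and $h=L_f$, the characteristic polynomial is $s^2+(L_f+\sigma^2/\mu)s+\sigma^2$, and the decay exponent is at most $2\sigma^2/L_f$. So some switching signal has decay exponent at most
$$
\min\{m_f,\ \mu,\ 2\sigma^2/L_f\}. \tag{10}
$$

**Proposition 4.** $\rho^\star_{\rm q}\le2R_1$.

*Proof.* Take $T=\sigma$, $h=m_f$, and $b=0$. The flow is $\dot w=A_0w$ on one half-plane and $\dot w=A_1w$ on the other. Let $w^TPw$ certify $\rho>0$. Since quadratic forms are even, $A_D^TP+PA_D\preceq-2\rho P$ for both $D=0$ and $D=1$.

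For $D=0$, this implies $(m_f+\mu)^2P_{12}^2\le4m_f\mu P_{11}P_{22}$. For $D=1$, the $(2,2)$ entry gives $\sigma P_{12}\ge\rho P_{22}$. The $(2,2)$ entry of the equivalent inequality $A_1P^{-1}+P^{-1}A_1^T\preceq-2\rho P^{-1}$ gives $\sigma P_{12}\ge\rho P_{11}$. Therefore
$$
\rho\le\frac{2\sigma\sqrt{m_f\mu}}{m_f+\mu}\le2\sigma\sqrt{m_f/\mu}.
$$
Combining this with (10) and Lemma 3 completes the proof. ∎

The next proposition is the main construction.

**Proposition 5.** There are absolute constants $J_0,C_0\ge1$ with the following property. Let $J\ge J_0$ be an integer, let $\epsilon=J9^{-J}$, and suppose that
$$
\kappa\ge C_0J^{7/4}/\epsilon,\qquad \epsilon\,m_f^2\le\sigma^2\le\epsilon^2m_f\mu .
$$
Then, with $h=m_f$, there are a square matrix $T$ satisfying Assumption 2 and a switching signal with decay exponent at most $C_0\epsilon\,m_f$.

*Proof.* See the Appendix. ∎

The mechanism is as follows. The dual variable occupies a direction with a small singular value, but it is made to oscillate at the much higher frequency $\sigma/\sqrt\epsilon$. The primal variable, through which the damping $m_f$ acts, then holds only a fraction $O(\epsilon)$ of the energy. Brief activations of other constraints supply the missing restoring force with almost no loss. Their reaction is passed up through $J$ frequencies, each three times the last, until the large singular values can absorb it.

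**Theorem 6.** For all values of the five parameters, there are a matrix $T$ satisfying Assumption 2, a value $h\in\{m_f,L_f\}$, and a switching signal with decay exponent at most $C\max(R_1,\bar R_2)$. By Lemma 3, this number bounds $\rho^\star$. It also bounds the contraction rate, in any norm, of (2) for problem (3) with a suitable periodic $b(t)$.

*Proof.* Let
$$
\epsilon_\star=\max\big\{\sigma/\sqrt{m_f\mu},\ \kappa^{-1}\log^{7/4}(\mathrm e\kappa)\big\},
$$
so that $\max(R_1,\bar R_2)=\min\{m_f,\mu,\sigma^2/L_f,\epsilon_\star m_f\}$. In view of (10), it suffices to find a decay exponent of size $O(\epsilon_\star m_f)$. If $J_09^{-J_0}<C_0\epsilon_\star$, then (10) already provides one.

Otherwise, let $J\ge J_0$ be the largest integer with $\epsilon:=J9^{-J}\ge C_0\epsilon_\star$. Then $\epsilon<9C_0\epsilon_\star$ and $\sigma^2\le\epsilon^2m_f\mu$. From $\mathrm e^{-J}\ge\epsilon\ge1/\kappa$ we get $J\le\log\kappa$, and hence $\kappa\epsilon\ge C_0J^{7/4}$. If $\sigma^2<\epsilon m_f^2$, then $\sigma^2/L_f<\epsilon m_f$ and (10) suffices. In the remaining case, Proposition 5 applies. ∎

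## IV. Comparison with the existing rate estimate

Let $\sigma$ and $\kappa\sigma$ be the extreme singular values of $T$. The estimate in [6] is
$$
\rho_0=\frac{\sigma^2}{2(\mu+m_f+\kappa^2\sigma^2/\mu)} .
$$
Its hypotheses imply $\mu\ge\max\{L_f-m_f,\ \kappa\sigma,\ \kappa^2\sigma^2/(4m_f)\}$. In this range,
$$
\rho_0\le\min\Big\{\frac{\sigma^2}{2L_f},\ \frac{2m_f}{\kappa^2}\Big\}.
$$
In the same range, $\sigma\sqrt{m_f/\mu}\le2m_f/\kappa$ and $\mu\ge\sigma\ge\min(m_f,\sigma^2/L_f)$. Theorem 1 therefore gives, uniformly in $\mu$,
$$
\frac1{14}\min\Big\{\frac{\sigma^2}{L_f},\ \frac{m_f}{\kappa}\Big\}
\le\rho^\star\le
2C\min\Big\{\frac{\sigma^2}{L_f},\ \frac{m_f}{\kappa}\log^{7/4}(\mathrm e\kappa)\Big\}.
$$
For separable regularizers, the exponent of $\kappa$ can thus be lowered from two to one, and no further. The upper bound also holds for the larger class of regularizers allowed in [6].

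Proposition 4 applies to the quadratic certificates in [5]–[8]. As $\mu\to\infty$, their worst-case rates must tend to zero, while the rate certified by $V_2$ does not change. On the other hand, for $\mu\le\kappa^2\sigma^2/(m_f\log^{7/2}(\mathrm e\kappa))$ we have $\bar R_2\le R_1$. There, quadratic functions are optimal in the worst case up to an absolute constant.

## V. Concluding remarks

For separable regularizers, we have determined the best worst-case rate of an objective-independent Lyapunov function up to a factor $O(\log^{7/4}(\mathrm e\kappa))$. The correct power of the logarithm remains open. Our example has finite dimension, but we do not bound that dimension. The limit concerns common Lyapunov functions and time-varying problems. It does not exclude faster convergence on a fixed problem, proved with a function that depends on $f$ and $g$.

## Appendix: Proof of Proposition 5

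We first construct scalar periodic signals, and then use all their time shifts as the coordinates of one system. Superposition of time shifts is a familiar device in converse results on robust stability; see, e.g., [13].

### A. Cells

Rescaling time multiplies $m_f$, $\mu$, $T$, and the decay exponent by a common factor. We may therefore assume
$$
\sigma^2=\epsilon,\qquad m_f\le1,\qquad 1/\mu\le\epsilon m_f .
$$
Set
$$
\rho=\Lambda\epsilon m_f,\qquad \hat m=m_f-\rho,\qquad \omega_j=3^j,\qquad \delta=J^{-1/2},\qquad \nu=2^{-J}.
$$
The absolute constant $\Lambda\ge12$ is fixed in Lemma 8, and $J_0$ is chosen afterwards. The constants $c$, $C$, and those in $O(\cdot)$ are absolute and do not depend on $\Lambda$. As $J\to\infty$, we have $3^J\Lambda\epsilon=o(\nu)$, and $\nu$ is smaller than every fixed power of $\delta$.

Write $TT^T=\sigma^2I+K$. After multiplication by $\mathrm e^{\rho t}$, the variables $a=Tx$ and $y$ of the switched system satisfy
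$$
\dot a=-\hat ma-\sigma^2p-Kp,\qquad \dot y=\rho y+\mu(p-y),\qquad p=D(t)(y+a/\mu). \tag{11}
$$

A *cell* is a tuple $(d,U,\phi,y)$ of real $2\pi$-periodic functions with the following properties. The function $d$ is piecewise constant with values in $\{0,1\}$. The function $U=\sum_{j=0}^JU_j$ is a sum of sinusoids $U_j$ of frequency $\omega_j$. The functions $\phi$ and $y$ are absolutely continuous and, with $a=U+\phi$,
$$
p=d(y+a/\mu),\qquad v=\mu(p-y),\qquad \dot\phi=-\hat m\phi-\sigma^2p,\qquad \dot y=\rho y+v .
$$
Inner products and norms of periodic functions are averages over a period. Define
$$
P_j=\langle U_j,p\rangle,\qquad Q_j=-\langle\dot U_j,p\rangle .
$$
These are analogous to active and reactive power in a circuit. Giving a cell the *weight* $\lambda>0$ means multiplying $(U,\phi,y)$ by $\sqrt\lambda$, which multiplies each $P_j$ and $Q_j$ by $\lambda$.

Since $d\in\{0,1\}$, we have $ap=vp=vy+v^2/\mu$. Periodicity gives $\langle v,y\rangle=-\rho\|y\|^2$ and $\langle\phi,p\rangle=-\hat m\|\phi\|^2/\sigma^2$. If $p$ has zero mean, then $\|\phi\|\le\sigma^2\|p\|$ by Parseval's identity. For such cells,
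$$
-\rho\|y\|^2\ \le\ \sum_jP_j\ \le\ -\rho\|y\|^2+\epsilon m_f\big(\|v\|^2+\|p\|^2\big). \tag{12}
$$

### B. A cell that links two frequencies

**Lemma 7.** For $0\le j<J$ and $|\theta|\le\nu$, there is a cell with $U=U_j+U_{j+1}$ such that
$$
Q_{j+1}=1,\qquad P_{j+1}=\theta/\omega_j,\qquad Q_j=-1+O(1/J),\qquad \|U\|^2=O(J^{5/2}),
$$
$$
-C\rho/J\le P_j+P_{j+1}\le C\epsilon m_f/J .
$$

*Proof.* Use $\omega_jt$ as the time variable, multiply $y$ and $p$ by $\omega_j$, and divide $\hat m,\rho,\sigma,\mu$ by $\omega_j$. The cell equations and the quantities $Q$ are unchanged, while the quantities $P$ are multiplied by $\omega_j$. The two frequencies become $1$ and $3$, which we label "lo" and "hi". The new parameters satisfy $\rho,\sigma^2,1/\mu\le\nu$.

Let $\mathcal I=[-\delta,\delta]$, and let $d$ be the indicator of $\mathcal I+\pi\mathbb Z$. We seek signals that change sign under a shift by $\pi$, with $y=p=0$ where $d=0$. On $\mathcal I$, the cell equations read
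$$
y(t)=\int_{-\delta}^t\mathrm e^{\rho(t-\tau)}a(\tau)\,d\tau,\qquad p=y+a/\mu,
$$
$$
\phi(t)=\frac{-\sigma^2}{1+\mathrm e^{-\pi\hat m}}\int_0^\pi\mathrm e^{-\hat m\tau}p(t-\tau)\,d\tau .
$$
The linear map $a\mapsto\phi$ on $C(\mathcal I)$ has norm $O(\nu)$. Hence $a=U+\phi$ has a unique solution, which is linear in $U$. For $U=O(1)$, it satisfies on $\mathcal I$
$$
a=U+O(\nu),\qquad y=\int_{-\delta}^tU+O(\nu),\qquad p=y+O(\nu).
$$
This solution defines a cell if $y(\delta)=0$.

Let $\eta=\sin^2\delta$ and
$$
W(t)=\sin t\,(\eta-\sin^2t)=(\eta-\tfrac34)\sin t+\tfrac14\sin3t .
$$
This function is odd and vanishes at $\pm\delta$. For $|\gamma|\le\delta^3$, take
$$
U=W+\eta\sin t+\gamma\dot W+\alpha\cos t .
$$
The first three terms have zero integral over $\mathcal I$, so $y(\delta)=O(\nu)+\alpha(2\sin\delta+O(\nu))$. The condition $y(\delta)=0$ therefore determines $\alpha=O(\nu/\delta)$ as an affine function of $\gamma$. On $\mathcal I$ we then have
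$$
p=Y+\gamma W+O(\nu),\qquad Y(t):=\int_{-\delta}^t\big(W(\tau)+\eta\sin\tau\big)\,d\tau,
$$
where $Y$ is even and vanishes at $\pm\delta$.

The high-frequency component is $U_{\rm hi}=\frac14\sin3t+\frac34\gamma\cos3t$. By parity and integration by parts,
$$
\begin{aligned}
\pi P_{\rm hi}&=\gamma\int_{\mathcal I}\big(\tfrac14W\sin3t+\tfrac34Y\cos3t\big)+O(\nu)\\
&=-\frac{\gamma\eta}4\int_{\mathcal I}\sin t\,\sin3t+O(\nu)
=-\tfrac12\gamma\delta^5\big(1+O(\delta^2)\big)+O(\nu).
\end{aligned}
$$
Since $y(\pm\delta)=0$, integration by parts also gives $\pi Q_{\rm hi}=\int_{\mathcal I}U_{\rm hi}U+O(\nu)$, and likewise for $Q_{\rm lo}$. On $\mathcal I$,
$$
U=2\delta^2t-t^3+O(\delta^5),\qquad U_{\rm hi}=\tfrac34t+O(\delta^3),\qquad U_{\rm lo}=-\tfrac34t+O(\delta^3).
$$
It follows that
$$
\pi Q_{\rm hi}=\tfrac7{10}\delta^5+O(\delta^7),\qquad \pi Q_{\rm lo}=-\tfrac7{10}\delta^5+O(\delta^7).
$$

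The ratio $P_{\rm hi}/Q_{\rm hi}=-\frac57\gamma(1+O(\delta^2))+O(\nu\delta^{-5})$ is continuous in $\gamma$. By the intermediate value theorem, it equals $\theta$ for some $|\gamma|\le\delta^3$.

The signals $v,y,p$ are $O(\delta^3)$ on $\mathcal I$ and vanish where $d=0$, so their squared norms are $O(\delta^7)$. Give the cell the weight $1/Q_{\rm hi}$. Then $\|U\|^2=O(\delta^{-5})$ and $\|v\|^2+\|y\|^2+\|p\|^2=O(\delta^2)$. Returning to the original time does not increase these norms. The last claim of the lemma now follows from (12). ∎

### C. Balancing the cells

**Lemma 8.** There are $J+1$ cells and numbers $\chi_j\ge9^{-J}$ such that, for each $j=0,\dots,J$, the sums over all cells satisfy
$$
\sum Q_j=\omega_j^2\chi_j,\qquad \sum P_j=-\hat m\chi_j,\qquad \sum\|U_j\|^2=O(J^{5/2}). \tag{13}
$$

*Proof.* Put $\chi_j=\chi:=9^{-J}=\epsilon/J$ for $j\ge1$. For $j=J-1,\dots,0$, we choose a cell from Lemma 7 with parameter $\theta_j$ and weight $\lambda_j$. Let $-q_j$ and $r_j$ denote its weighted values of $Q_j$ and $P_j$, and set $q_J=r_J=0$. The two equalities in (13) hold at frequency $\omega_{j+1}$ if
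$$
\lambda_j=q_{j+1}+9^{j+1-J},\qquad \theta_j=-\omega_j(r_{j+1}+\hat m\chi)/\lambda_j .
$$
Provided that $|\theta_j|\le\nu$, Lemma 7 gives
$$
q_j=\lambda_j\big(1+O(1/J)\big),\qquad
-\frac{C\lambda_j\rho}{J}\le r_j-r_{j+1}-\hat m\chi\le\frac{C\lambda_j\epsilon m_f}{J}.
$$
We have $\lambda_{J-1}=1$ and $\sum_j9^{j+1-J}\le9/8$. A product of at most $J$ factors $1+O(1/J)$ lies between two positive absolute constants. Hence, at every step of the recursion and with new absolute constants,
$$
c\le\lambda_j,\,q_j\le C,\qquad -C\rho\le r_j\le C\epsilon m_f. \tag{14}
$$
These bounds show that the parameter needed at the next step is $O(3^J\Lambda\epsilon)$, which is at most $\nu$ for large $J$. The recursion can therefore be completed.

It remains to balance the frequency $\omega_0=1$. Take $d\equiv1$, $y=\sqrt2\cos t$, and $a=v=\dot y-\rho y$. Let $\phi$ be the resulting periodic solution, and put $U=a-\phi$. This is a cell with $U=U_0$ and $Q_0=1+O(\nu)$. By (12), $-\rho\le P_0\le-\rho+3\epsilon m_f$. After normalization to $Q_0=1$, we have $P_0=-\beta$ with $\rho/2\le\beta\le2\rho$.

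Give this normalized cell the weight $q_0+\chi_0$, where
$$
\chi_0=\frac{\beta q_0-r_0}{\hat m-\beta}.
$$
Then both equalities in (13) hold for $j=0$. For large $J$, the denominator lies in $[m_f/2,m_f]$. By (14), the numerator is at least $(c\Lambda/2-C)\epsilon m_f$. Fix $\Lambda\ge12$ with $c\Lambda/2-C\ge1$. Then $\epsilon\le\chi_0=O(\Lambda\epsilon)$, so $9^{-J}\le\chi_0\le1$.

All weights are bounded and each frequency occurs in at most two cells, which gives the last claim in (13). ∎

### D. A periodic solution with a continuum of constraints

Stack the cells into functions in $\mathcal H=L^2(\mathbb R/2\pi\mathbb Z;\mathbb R^{J+1})$, and put $B_j=-\dot U_j-\hat mU_j$. The cell equations give
$$
\dot a=-\hat ma-\sigma^2p-\sum_jB_j .
$$
By (13) and $\ddot U_j=-\omega_j^2U_j$,
$$
\langle B_j,p\rangle=(\omega_j^2+\hat m^2)\chi_j,\qquad \langle\dot B_j,p\rangle=0,\qquad \|B_j\|^2=(\omega_j^2+\hat m^2)\|U_j\|^2 .
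$$
The planes spanned by the orthogonal pairs $(B_j,\dot B_j)$ are mutually orthogonal and invariant under shifts. Let $\Pi_j$ be the orthogonal projection onto the $j$th plane. Then $\Pi_jp=\chi_jB_j/\|U_j\|^2$. Define
$$
K=\sum_{j=0}^J\frac{\|U_j\|^2}{\chi_j}\,\Pi_j .
$$
This operator is positive semidefinite, has finite rank, commutes with shifts, and satisfies $Kp=\sum_jB_j$. Moreover, $\|K\|=O(J^{5/2}9^J)=O(\sigma^2J^{7/2}/\epsilon^2)$. For a large enough $C_0$,
$$
\sigma^2I\preceq\sigma^2I+K\preceq\kappa^2\sigma^2I. \tag{15}
$$

Let $D(t)$ act on functions of $s$ by componentwise multiplication with $d(s+t)$. Then $t\mapsto(a(\cdot+t),y(\cdot+t))$ is a nonzero $2\pi$-periodic solution of (11) in $\mathcal H^2$. Thus the monodromy operator $\mathcal M$ of (11) has the eigenvalue $1$.

### E. Reduction to finitely many constraints

We use two standard facts about bounded operators [14, Ch. IV]:

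- If $\mathcal M-\mathcal M_0$ is compact, every spectral point of $\mathcal M$ whose modulus exceeds the spectral radius of $\mathcal M_0$ is isolated.
- If $z$ is an isolated spectral point of $\mathcal M$ and $\mathcal M_N\to\mathcal M$ in norm, every neighborhood of $z$ meets the spectrum of $\mathcal M_N$ for large $N$.

Let $\mathcal M_0$ be the monodromy operator of (11) with $K=0$. That system decouples. Its propagator from $\tau$ to $t$ is multiplication by the matrices $\Phi_k(s+t,s+\tau)$, where $\Phi_k$ is the $2\times2$ transition matrix for the switching function of the $k$th cell. The matrices $\Phi_k(s+2\pi,s)$ are uniformly similar to $\Phi_k(2\pi,0)$. If some $\Phi_k(2\pi,0)$ has spectral radius at least one, then the scalar system with $T=\sigma$ has decay exponent at most $\rho$, and we are done. We may thus assume that $\mathcal M_0$ has spectral radius $z_0<1$.

By variation of constants, $\mathcal M-\mathcal M_0$ maps the unit ball into a multiple of the closed convex hull of a compact set. This set consists of the images, under the decoupled propagators, of a bounded subset of the finite-dimensional space $\operatorname{ran}K\times\{0\}$. Hence $\mathcal M-\mathcal M_0$ is compact, and $1$ is an isolated spectral point of $\mathcal M$.

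Divide the circle into $N$ equal arcs. Let $s_N$ be the left endpoint of the arc containing $s$, and let $E_N$ be the orthogonal projection onto functions that are constant on each arc. In (11), replace $K$ by $K_N=E_NKE_N$, and replace $D(t)$ by multiplication $D_N(t)$ with $d(s_N+t)$. As $N\to\infty$ with $J$ fixed:

- The decoupled propagators converge in norm, uniformly over a period, because the $\Phi_k$ are uniformly continuous on compact sets.
- $\|K_N-K\|\to0$, because $K$ is self-adjoint of finite rank and $E_N\to I$ strongly.
- $\sup_t\|K(D_N(t)-D(t))\|\to0$. Indeed, $\operatorname{ran}K$ is spanned by finitely many bounded functions, and $d(s_N+t)\ne d(s+t)$ only on a set of $s$ whose measure tends to zero uniformly in $t$.

Variation of constants and Grönwall's inequality now show that the new monodromy operator $\mathcal M_N$ converges to $\mathcal M$ in norm. For large $N$, it therefore has a spectral point $z$ with $|z|>\max(z_0,\mathrm e^{-2\pi\rho})$.

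The projection $E_N$ commutes with $K_N$ and $D_N(t)$. On its kernel the system is decoupled, and the spectral radius is at most $z_0$. Hence $z$ is an eigenvalue of the restriction to step functions.

In the orthonormal basis of normalized indicators of arcs, this restriction is system (11) with $N(J+1)$ constraints. In that basis, $D_N(t)$ is a switching signal and $K_N$ is a symmetric matrix with $0\preceq K_N\preceq\|K\|I$. By (15), the matrix $T=(\sigma^2I+K_N)^{1/2}$ satisfies Assumption 2. Removing the factor $\mathrm e^{\rho t}$ shows that the decay exponent is at most $2\rho=2\Lambda\epsilon m_f$. Taking $C_0\ge2\Lambda$ completes the proof. ∎
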